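# The Cost of Continuity in Non-Concave Network Utility Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how much network utility must be given up if resource allocation is to be continuous in the channel state or computed by a stable algorithm. There are $N$ users with continuous nondecreasing utilities and $m$ capacity constraints. Let $\delta_i$ be the largest gap between utility $i$ and its concave envelope, $D=\sum_i\delta_i$, and $\delta=\max_i\delta_i$. Dual methods that switch users discontinuously lose at most $m\delta$. We give a price-based rule that has at most $k$ limit values at each channel state and loses at most $D/k+m\delta+\epsilon$, for any $\epsilon>0$. If the range of channel states is wide enough, every rule with at most $k$ limit values has worst-case loss at least $D/k-(m+1)\delta-\epsilon$. The same bounds hold for continuous iterative algorithms that converge, from a dense set of initial states, to at most $k$ asymptotically stable equilibria. For a downlink with a common S-shaped utility and any interval of channel states, we find the exact capacity below which no globally stable continuous algorithm is asymptotically optimal. All lower bounds are worst-case over the channel state.**

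## I. Introduction

Network utility maximization with strictly concave utilities has two attractive properties. Prices lead users to an optimal allocation, and this allocation is the globally stable equilibrium of a simple algorithm [1], [2]. Many services have non-concave utilities, however. A user's demand then jumps at a critical price, and the price algorithm may oscillate [3].

Near-optimality has been recovered in this setting. Lee and Kwon [4], extending [5], treat concave, convex, S-shaped, and inverse-S-shaped utilities. Their algorithm loses at most the utility of one user, so it is asymptotically optimal when the optimal utility grows without bound. Bounds of this kind hold for general separable problems [6], [7], and they continue to be refined [8]. In [4], the discontinuity of demand is identified as the main difficulty, and it is resolved by selecting among tied users. As a result, an arbitrarily small change in the channels can change the allocation of many users.

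Stability has been recovered by other means. In [9], enough capacity is provisioned for the price algorithm to converge. In [10], the objective is replaced with a fairness criterion. These results leave open whether a better algorithm could be both stable and asymptotically optimal.

In this paper, we show that this is impossible in general, and we determine the trade-off. Call an allocation rule $k$-valued if it has at most $k$ limit values at every channel state. Over a wide range of channel states, the best worst-case loss of such a rule is

$$\frac1k\sum_{i=1}^N\delta_i\ \pm\ (m+1)\max_i\delta_i ,$$

up to an error that vanishes as the range grows. The same formula holds when $k$ counts the stable equilibria of a convergent continuous algorithm. The lower bound allows centralized computation, any finite number of internal variables, and unequal treatment of identical users. With one equilibrium, the non-concavities of all users add up. When each $\delta_i$ is of order $\delta$ and $m$ is fixed, a loss of order $\delta$ requires a number of equilibria linear in $N$, and that number suffices.

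A conflict between continuity and exact Pareto optimality is discussed in [11]. Topological arguments have been used to bound the branching of algorithms [12], to bound the number of outputs of rounding and learning procedures [13], [14], and to rule out convergent game dynamics [15], [16]. Our lower bound is closest in method to [13], [14] and to Lebesgue's covering theorem. Our upper bound draws on shifted covers [17] and on generic perturbation, which is also used in [7]. To our knowledge, the trade-off between $k$ and network utility is new.

Section II formulates the problem and gives the algorithm. Section III proves the lower bound and treats stability. Section IV applies the results to the downlink, Section V evaluates them in an example, and Section VI concludes.

## II. Basic Optimization Problem and Its Solution

We consider the problem

$$\begin{array}{ll}\text{maximize}_{z} & V(z)=\sum_{i=1}^N V_i(z_i)\\ \text{subject to} & \sum_{i=1}^N a_i z_i r_i\le c,\\ & 0\le z_i\le b_i,\ \forall i.\end{array}\tag{1}$$

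Here $z_i$ is the service level of user $i$, and $r_i\in\mathbb R^m$ describes the resources that it uses. The channel state $a_i$ is its cost per unit of service, so a large $a_i$ means a poor channel. We assume the following.

(a) $V_i$ is continuous and nondecreasing, and $V_i(0)=0$.

(b) $r_i\ge0$, $r_i\ne0$, $b_i>0$, and every component of $c$ is positive.

(c) The state $a$ ranges over $A=\prod_i[\alpha_i,\beta_i]$, where $0<\alpha_i<\beta_i$. All other data are fixed and known.

After subtracting $V_i(0)$, all four types of utility functions in [4] satisfy (a).

Let $Z(a)$ be the feasible set of (1) and $\mathrm{OPT}(a)$ its optimal value. The *loss* of $z$ is

$$\ell(a,z)=\mathrm{OPT}(a)-V(z).$$

A point of $Z(a)$ becomes feasible for $a'$ after multiplication by $\min\{1,\min_i a_i/a_i'\}$. Hence, $\mathrm{OPT}$ and $\ell$ are continuous.

Let $\hat V_i$ be the concave envelope of $V_i$ on $[0,b_i]$, and define

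$$\nu_i=\hat V_i-V_i,\qquad \delta_i=\max\nu_i,\qquad D=\sum_i\delta_i,\qquad\delta=\max_i\delta_i .$$

We call the zeros of $\nu_i$ contact points. They include $0$ and $b_i$, and $\hat V_i$ is affine on every interval without contact points. If $R(a)$ is the maximum of $\sum_i\hat V_i$ on $Z(a)$, then [7]

$$R(a)-m\delta\le \mathrm{OPT}(a)\le R(a).\tag{2}$$

To see this, take a maximizer for $R(a)$ and confine each coordinate to the interval between its nearest contact points. This gives a linear program with value $R(a)$. A basic optimal solution has at most $m$ coordinates that are not contact points.

A *rule* is any map $f$ on $A$ with $f(a)\in Z(a)$. Its loss is $L(f)=\sup_a\ell(a,f(a))$. Its set of *limit values* at $a$ is

$$F_f(a)=\{\lim_n f(a^n)\ :\ a^n\to a\text{ and the limit exists}\}.$$

The map $F_f$ has a closed graph, and $f(a)\in F_f(a)\subseteq Z(a)$. Every limit value has loss at most $L(f)$. We say that $f$ is *$k$-valued* if $|F_f(a)|\le k$ for all $a$. The 1-valued rules are exactly the continuous rules.

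Our algorithm has $k$ modes. In each mode, the jumps of demand are replaced with short ramps, and each user's price is shifted slightly. The shifts ensure that few users are on a ramp in more than one mode. The parameters are $\epsilon,\mu,\eta>0$ and offsets $o_{ij}\ge0$. None of them depends on $a$.

**Algorithm**

(a) Let $W_i$ be a piecewise linear interpolant of $\hat V_i$ at finitely many contact points, including $0$ and $b_i$, such that $0\le\hat V_i-W_i\le\epsilon/(3N)$. Merge segments of equal slope. Denote the slopes by $\sigma_{i1}>\sigma_{i2}>\cdots$ and the segment lengths by $\Delta_{il}$.

(b) Define the demand of user $i$ at price $q$ by

$$d_i(q)=\sum_l\Delta_{il}\left[\frac{\sigma_{il}/a_i-q}{\eta}\right]_0^1,$$

where $[\cdot]_0^1$ is the projection onto $[0,1]$. We call $\sigma_{il}/a_i$ a threshold. The user is *on a ramp* if $0<\sigma_{il}/a_i-q<\eta$ for some $l$.

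(c) For $j=1,\dots,k$, let $\lambda^j$ minimize, over $\lambda>0$,

$$Q_j(\lambda)=c\cdot\lambda-\mu\sum_{e=1}^m\log\lambda_e+\sum_i a_i\int_{r_i\cdot\lambda+o_{ij}}^\infty d_i(q)\,dq .$$

Let $f^j_i(a)=d_i(r_i\cdot\lambda^j+o_{ij})$.

(d) Output an allocation $f^j(a)$ with the largest network utility.

The interpolant in (a) exists. Take a fine grid, and select the nearest contact points on both sides of each grid point. Two consecutive selected points either are within one grid step or bound an interval on which $\hat V_i$ is affine.

*Theorem 1:* For every $k\ge1$ and $\epsilon>0$, the parameters can be chosen so that $f^1,\dots,f^k$ are continuous rules and

$$\frac1k\sum_{j=1}^k\ell(a,f^j(a))\le\frac{D+(k-1)m\delta}{k}+\epsilon,\qquad\forall a\in A.\tag{3}$$

In particular, the algorithm is a $k$-valued rule whose loss satisfies the same bound.

*Proof:* Let $\mu=\epsilon/(3m)$. We will take $\eta\le\omega$ and $o_{ij}\in[0,\omega]$ for a small $\omega>0$.

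*Continuity and feasibility.* The function $Q_j$ is strictly convex in $\lambda$ and continuous in $(\lambda,a)$. Its last term is nonnegative and uniformly bounded. Its minimizer is therefore unique, continuous in $a$, and contained in a compact subset of the open positive orthant that does not depend on $a$, $o$, or $\eta$. The first-order condition is

$$c_e-\sum_i a_i f^j_i(a)\,r_{ie}=\mu/\lambda^j_e>0,\qquad\forall e.\tag{4}$$

Hence, $f^j$ is a continuous rule.

*Choice of $\omega$.* Let $\tau>0$ be a lower bound, valid on all of $A$, on the distance between two thresholds of the same user. Define

$$Q_0(\lambda)=c\cdot\lambda-\mu\sum_e\log\lambda_e+\sum_{i,l}\Delta_{il}\max\{\sigma_{il}-a_ir_i\cdot\lambda,0\}.$$

This function is also jointly continuous and strictly convex in $\lambda$, and $|Q_j-Q_0|\le2\omega\sum_i\beta_ib_i$. By compactness, every $\lambda^j$ tends to the minimizer of $Q_0$ as $\omega\to0$, uniformly in $a$, $o$, and $\eta$. We can thus fix $\omega<\tau/4$ such that

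$$2\omega\sum_i\beta_ib_i\le\epsilon/3\quad\text{and}\quad|r_i\cdot(\lambda^j-\lambda^{j'})|<\tau/2$$

always hold. If user $i$ is on a ramp in modes $j$ and $j'$, the corresponding thresholds differ by less than $\tau/2+2\omega<\tau$. They are therefore the same threshold.

*Loss in one mode.* Let $z=f^j(a)$. Each $z_i$ maximizes $W_i(x)-a_iq_ix$ for some $q_i$ with $|q_i-r_i\cdot\lambda^j|\le2\omega$. Indeed, we take $q_i$ to be the threshold if the user is on a ramp, and $r_i\cdot\lambda^j+o_{ij}$ otherwise. For any $y\in Z(a)$, (4) gives

$$\sum_i\big(W_i(y_i)-W_i(z_i)\big)\le\sum_i a_iq_i(y_i-z_i)\le m\mu+2\omega\sum_i\beta_ib_i\le\frac{2\epsilon}3.$$

Hence, $R(a)\le\sum_iW_i(z_i)+\epsilon$. If user $i$ is not on a ramp, then $z_i$ is an interpolation point and $W_i(z_i)=V_i(z_i)$. Otherwise, $W_i(z_i)-V_i(z_i)\le\delta_i$. Therefore,

$$\ell(a,f^j(a))\le\epsilon+\sum_{i\text{ on a ramp in mode }j}\delta_i.\tag{5}$$

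*Choice of $o$ and $\eta$.* For a set $E$ of pairs $(i,j)$, let $I(E)$ be the set of users that occur in it, and define

$$S_E=\left\{(t_i-r_i\cdot u^j)_{(i,j)\in E}\ :\ t_i\in\mathbb R,\ u^j\in\mathbb R^m\right\}.$$

This is a subspace of $\mathbb R^E$ that does not depend on $a$. Since $r_i\cdot u^1$ can be absorbed into $t_i$, its dimension is at most $|I(E)|+(k-1)m$.

Choose the offsets so that $o_E=(o_{ij})_{(i,j)\in E}$ lies outside $S_E$ whenever $S_E\ne\mathbb R^E$. Almost every choice has this property. Then choose $\eta\le\omega$ smaller than the sup-norm distance from $o_E$ to $S_E$ for each of these finitely many sets $E$.

Now fix $a$, and let $E$ consist of the pairs $(i,j)$ such that user $i$ is on a ramp in mode $j$. Each $i\in I(E)$ has a single threshold $t_i$ for all these modes, and

$$|t_i-r_i\cdot\lambda^j-o_{ij}|<\eta,\qquad\forall(i,j)\in E.$$

By the choice of $\eta$, we must have $S_E=\mathbb R^E$. Hence, $|E|-|I(E)|\le(k-1)m$, and

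$$\sum_{(i,j)\in E}\delta_i\le D+(k-1)m\delta .$$

Averaging (5) over $j$ proves (3). Finally, the limit values of the output at $a$ are among $f^1(a),\dots,f^k(a)$. ∎

*Remark 1:* Each mode can be computed by an ordinary distributed price algorithm. Let resource $e$ follow $\dot\lambda_e=\lambda_e(\text{load}_e-c_e)+\mu$. Then $\dot Q_j=-\sum_e\lambda_e(\partial_eQ_j)^2$, so the prices converge to $\lambda^j$ from every positive initial point. We make no claim about the speed of convergence, since $\eta$ may be very small.

## III. Lower Bound and Stability

Fix reference levels $z_i^\circ\in(0,b_i]$. We say that user $i$ is *exposed* at $(a,z)$ if one of the following holds:

- $z_i=z_i^\circ$;
- $z_i<z_i^\circ$ although $a_i=\alpha_i$, its best channel;
- $z_i>z_i^\circ$ although $a_i=\beta_i$, its worst channel.

This is a closed condition on $(a,z)$. We first show that many users must be exposed at the same time.

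A *label* of $z$ is a vector $e\in\{0,1\}^N$ with $e_i=0$ if $z_i<z_i^\circ$ and $e_i=1$ if $z_i>z_i^\circ$. Either value is allowed when $z_i=z_i^\circ$.

*Lemma 1:* Let $F$ be a set-valued map from $A$ to $\prod_i[0,b_i]$ with nonempty values and a closed graph, and let $t\in(0,1)^N$. There are $a\in A$ and a convex combination $h$ of labels of points of $F(a)$ such that

$$h_i<t_i\ \Rightarrow\ a_i=\alpha_i,\qquad h_i>t_i\ \Rightarrow\ a_i=\beta_i.\tag{6}$$

*Proof:* Let $K(a)$ be the convex hull of the labels of points of $F(a)$. Each label occurs on a closed set of states, so $K$ has a closed graph. By Kakutani's theorem [18], a map from a compact convex subset of Euclidean space to itself with a closed graph and nonempty convex values has a fixed point. Apply this on $A\times[0,1]^N$ to

$$(a,h)\mapsto\{\mathrm{Proj}_A(a+h-t)\}\times K(a).$$

A fixed point satisfies (6). ∎

Recall that a set-valued map $G$ is lower semicontinuous if $\mathrm{dist}(u,G(a'))\to0$ as $a'\to a$, for every $a$ and every $u\in G(a)$.

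*Lemma 2:* Let $G(a)\subseteq Z(a)$ and $1\le|G(a)|\le k$ for all $a$. Suppose that $G$ either has a closed graph or is lower semicontinuous. Give the users weights $w_i\in[0,w]$. Then the closure of the graph of $G$ contains a point at which the exposed users have total weight at least

$$\frac{\sum_iw_i-(k-1)w}{k}.$$

*Proof:* Fix $\kappa>0$. There is a map $F$ as in Lemma 1 such that every point of $F(a)$ is within sup-norm distance $\kappa$ of $G(a)$. If $G$ has a closed graph, take $F=G$. Otherwise, choose for each $a$ a point $u_a\in G(a)$ and a closed neighborhood of $a$ on which $\mathrm{dist}(u_a,G(\cdot))\le\kappa$. Take a finite subcover, and let $F(a')$ consist of those $u_a$ from the subcover whose neighborhoods contain $a'$.

Choose $t\in(0,1)^N$ so that $1,t_1,\dots,t_N$ are linearly independent over the rationals, and obtain $a$ and $h$ from Lemma 1. Say that $u\in G(a)$ *covers* user $i$ if $i$ is exposed at $(a,u)$ or $|u_i-z_i^\circ|\le\kappa$. Let $T$ be the set of users covered by no point of $G(a)$. We claim that $|T|\le k-1$.

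On the coordinates in $T$, each $u\in G(a)$ has a unique label, and every point within $\kappa$ of $u$ has that same label. Hence, $h_T$ is a convex combination of at most $k$ vectors in $\{0,1\}^T$.

Let $i\in T$. If $h_i<t_i$, then $a_i=\alpha_i$ and some $u\in G(a)$ has $u_i<z_i^\circ$. This would make $i$ covered. The case $h_i>t_i$ is symmetric. Hence, $h_T=t_T$.

If $|T|\ge k$, then any $k$ integer points of $\mathbb R^T$ lie in a rational hyperplane. So does $t_T$, contrary to the choice of $t$. This proves the claim.

The covered users thus have weight at least $\sum_iw_i-(k-1)w$, and one $u\in G(a)$ covers at least a fraction $1/k$ of this weight. Let $\kappa\to0$ along a subsequence on which $(a,u)$ converges and the set covered by $u$ is constant. These users are exposed at the limit. ∎

The same proofs apply if the states of some users are held fixed and only the other users are labeled and counted.

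We next define a wide range of channel states. For a number $\xi>0$, we require:

(R1) $\beta_iz_i^\circ r_i\not\le c$ for every $i$. In its worst channel, a user cannot reach $z_i^\circ$ even when served alone.

(R2) $\sum_i\alpha_iz_i^\circ r_i\le\xi c$. In the best channels, all users can reach $z_i^\circ$ with a fraction $\xi$ of the capacity.

Let $\bar V=\sum_iV_i(b_i)$. Enlarging $A$ makes (R1) and (R2) hold for any given $\xi$, and it does not change $D$, $\delta$, or $\bar V$.

For $z\in Z(a)$, let $z_i^+=\max\{z_i,z_i^\circ\}$ if $a_i=\alpha_i$, and $z_i^+=z_i$ otherwise. By (R2), $z^+/(1+\xi)\in Z(a)$. Concavity and monotonicity then give

$$R(a)\ge\frac{\sum_i\hat V_i(z_i^+)}{1+\xi}\ge\sum_i\hat V_i(z_i^+)-\xi\bar V\ge V(z)+\sum_i\nu_i(z_i^+)-\xi\bar V.\tag{7}$$

Together with (2), this yields

$$\ell(a,z)\ge\sum_i\nu_i(z_i^+)-m\delta-\xi\bar V.\tag{8}$$

*Theorem 2:* Let each $z_i^\circ$ maximize $\nu_i$, and assume (R1) and (R2). Every $k$-valued rule $f$ satisfies

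$$L(f)\ge\Lambda_k:=\frac{D-(k-1)\delta}{k}-m\delta-\xi\bar V.$$

*Proof:* Let $G$ be any map as in Lemma 2, and apply that lemma with $w_i=\delta_i$. The resulting point $(a,z)$ is feasible, so (R1) excludes the third kind of exposure. Every exposed user therefore has $z_i^+=z_i^\circ$, and (8) gives $\ell(a,z)\ge\Lambda_k$. Taking $G=F_f$ proves the theorem. ∎

Hence, Theorems 1 and 2 determine the best loss with the exact leading term $D/k$.

*Remark 2:* A random choice among $k$ continuous rules cannot do better than the best of them, which is a $k$-valued rule. Together with (3), this shows that both bounds also apply to the worst-case expected loss of such randomized rules. The case $k=1$ includes any fixed number of iterations of a continuous update from a fixed initial point, provided that the output is feasible. It also includes any neural network with continuous layers and feasible outputs.

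We now consider algorithms that run until they converge. Such an algorithm has an internal state $y$ in a locally compact metric space $Y$, a continuous update $y\mapsto\Phi(y,a)$, and a continuous output $\psi(y,a)$. Continuity is joint in $(y,a)$. For a differential equation, $\Phi$ is the time-one map.

We call the algorithm *$k$-stable* if, for each $a$, there is a set $\mathcal E(a)$ of at most $k$ asymptotically stable fixed points such that:

- their outputs are feasible; and
- the initial states that converge to a point of $\mathcal E(a)$ are dense in $Y$.

An algorithm with a feasible, globally asymptotically stable equilibrium at every $a$ is 1-stable.

*Theorem 3:* (i) Under the assumptions of Theorem 2, every $k$-stable algorithm has a state $a$ at which *every* equilibrium in $\mathcal E(a)$ has loss at least $\Lambda_k$.

(ii) For every $A$, $k$, and $\epsilon>0$, there is a $k$-stable algorithm for which, at every $a$, every equilibrium in $\mathcal E(a)$ has loss at most $(D+(k-1)m\delta)/k+2\epsilon$.

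*Proof:* (i) We first show that $\mathcal E$ is lower semicontinuous. Let $y^*\in\mathcal E(a)$ and $\kappa>0$. By asymptotic stability, attraction is uniform on a small compact ball $B$ around $y^*$. We can choose $B$ and $n\ge1$ so that all trajectories from $B$ stay within $\kappa$ of $y^*$, and the $n$th iterate maps $B$ into the ball of half its radius.

For $a'$ near $a$, uniform continuity shows that the first $n$ iterates of $B$ stay within $2\kappa$ of $y^*$, and that the $n$th still maps $B$ into $B$. All trajectories from $B$ under $a'$ therefore stay within $2\kappa$ of $y^*$. By density, one of them converges to a point of $\mathcal E(a')$. This proves lower semicontinuity.

It follows that the smallest loss over $\mathcal E(a)$ is upper semicontinuous in $a$, so it attains a maximum on $A$. Suppose that this maximum is below $\Lambda_k$, and choose $\Lambda$ strictly between the two. Let $G(a)$ consist of the outputs of $\mathcal E(a)$ with loss below $\Lambda$. This map is lower semicontinuous and has between one and $k$ values. The loss on the closure of its graph is at most $\Lambda$, which contradicts the proof of Theorem 2.

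(ii) Take $f^1,\dots,f^k$ from Theorem 1, and let $v_j=V(f^j(a))$. Let $Y$ be the probability simplex in $\mathbb R^k$, and define

$$\Phi(y,a)=\mathrm{Proj}_Y(2y+v/\epsilon),\qquad\psi(y,a)=\sum_jy_jf^j(a).$$

The output is always feasible. Put $s_l=y_l+v_l/\epsilon$. The update has the form $y_l'=\max\{y_l+s_l-\vartheta,0\}$, where $\vartheta$ makes the coordinates sum to one.

On a dense set of initial states, there is a unique index $j$ with the largest $s_j$. We call it the leader. We have $\vartheta\le s_j$, since otherwise the new coordinates would sum to less than one. Hence,

$$y_j'-y_j=s_j-\vartheta\ge0,\qquad y_l'-y_l=\max\{s_l-\vartheta,-y_l\}\le s_j-\vartheta .$$

For $l\ne j$, the lead $s_j-s_l$ therefore never decreases, and it doubles whenever $y_l'>0$. The lead is bounded, so $y$ reaches vertex $j$ after finitely many steps, with $j$ still the leader.

Let $\mathcal E(a)$ be the set of vertices $j$ at which $j$ is the leader. Near such a vertex, $j$ remains the leader and $y_j$ increases to one, so the vertex is asymptotically stable. Also, $v_j+\epsilon>v_l$ for all $l$. The loss bound now follows from (3). ∎

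The next theorem places no restriction on the number of limit values. It shows that a rule with small loss must make a large jump.

*Theorem 4:* Assume (R1) and (R2). Suppose that, for each $i$, $\nu_i\ge\tau>0$ on an interval $J_i$ containing $z_i^\circ$. For every rule $f$, there are a state $a$ and $z,z'\in F_f(a)$ such that $z_i$ and $z_i'$ lie on opposite sides of $J_i$ for at least

$$\frac N2-\frac{2\,(L(f)+m\delta+\xi\bar V)}{\tau}$$

users.

*Proof:* Apply Lemma 1 to $F_f$ with all $t_i=1/2$. By (R1), $a_i=\beta_i$ implies $h_i=0$, so (6) gives $h_i\le1/2$ for every $i$. Call user $i$ *costly* in $z$ if $z_i^+\in J_i$. By (8), each $z\in F_f(a)$ has at most $M=(L(f)+m\delta+\xi\bar V)/\tau$ costly users. A user that is not costly has $z_i\notin J_i$.

Draw two labeled points $z,z'$ independently from the convex combination that defines $h$. If $h_i=1/2$, their $i$th labels differ with probability $1/2$. If $h_i<1/2$, then $a_i=\alpha_i$, and user $i$ is costly in $z$ with probability above $1/2$.

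In both cases, with probability at least $1/2$, user $i$ either is costly in one of the two points or lies on opposite sides of $J_i$. The expected number of users on opposite sides is thus at least $N/2-2M$. ∎

Hence, for fixed $m$, $\delta$, and $\tau$, and with $\xi\bar V=o(N)$, every rule with loss $o(N)$ has a state at which arbitrarily small channel changes switch at least $(1/2-o(1))N$ users.

## IV. Downlink Power Allocation

In the model of [4], a base-station transmits with total power $P$, and user $i$ has utility $U_i(\gamma_i)$, where

$$\gamma_i=\frac{n_ig_ip_i}{\theta g_i(P-p_i)+I_i}.$$

Here $p_i$ is its power, $n_i$ its processing gain, $g_i$ its path gain, $I_i$ its noise and intercell interference, and $\theta$ the orthogonality factor. Define

$$z_i=\frac{n_i\gamma_i}{n_i+\theta\gamma_i},\qquad a_i=\theta P+\frac{I_i}{g_i},\qquad V_i(z)=U_i\!\left(\frac{z}{1-\theta z/n_i}\right).$$

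Then $p_i=a_iz_i/n_i$. We obtain problem (1) with $m=1$, $r_i=1/n_i$, and $c=P$, where $b_i$ represents a cap on $\gamma_i$. The shape of the utility as a function of power varies with the channel [4], but $V_i$ does not.

Condition (R1) holds if deep fades are possible. Condition (R2) holds for any $\xi>\theta\sum_iz_i^\circ/n_i$ if sufficiently good channels are possible. In particular, $\xi$ can be arbitrarily small when $\theta=0$.

We now remove the assumption of a wide range for S-shaped utilities. Let all users have the same continuously differentiable utility $V_0$ on $[0,b]$, satisfying assumption (a). Suppose that there is $z^*\in(0,b)$ such that, with $\sigma=V_0(z^*)/z^*$,

- $V_0(z)<\sigma z$ on $(0,z^*)$ and $V_0'(z^*)=\sigma$;
- $V_0$ is strictly concave on $[z^*,b]$.

The constraint is $\sum_ia_iz_i\le\rho N$, and $A=[\alpha,\beta]^N$ for any $0<\alpha<\beta$. For $0\le q\le\sigma$, let $\zeta(q)$ be the maximizer of $V_0(z)-qz$ on $[z^*,b]$. It is continuous in $q$, and it is also a maximizer on $[0,b]$. Define

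$$\rho^*=\max_{\alpha\le x\le\beta}\ x\,\zeta(\sigma x/\beta).$$

*Theorem 5:* (i) If $\rho\ge\rho^*$, there is a continuous rule with zero loss.

(ii) If $0<\rho<\rho^*$, there is $c_0>0$, independent of $N$ and $k$, such that for all large $N$ every $k$-valued rule has loss at least $c_0N/k-2\delta$. Every $k$-stable algorithm has a state at which all equilibria in $\mathcal E(a)$ lose at least this much.

*Proof:* (i) At the price $\lambda=\sigma/\beta$, the allocation $z_i=\zeta(\lambda a_i)$ is feasible. Lower $\lambda$ until the constraint is tight or $\lambda=0$. The resulting allocation maximizes the Lagrangian and satisfies complementary slackness, so it is optimal. By strict concavity, it is the only optimal allocation in $[z^*,b]^N$. Since $\mathrm{OPT}$ is continuous, this rule has a closed graph and is continuous.

(ii) We use some of the users to hold the price fixed. By continuity, there are $\alpha\le x_0<x_1<\beta$ with

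$$\rho_0:=x_0\,\zeta(\sigma x_0/x_1)>\rho.$$

Take $\pi_0$ slightly below $\rho/\rho_0$, and then take $\pi_1>0$ small, so that

$$\pi_0\rho_0+\pi_1\beta b<\rho<\pi_0\rho_0+(1-\pi_0-\pi_1)x_1z^*.\tag{9}$$

Hold $\lfloor\pi_0N\rfloor$ users at state $x_0$. Let $\lceil\pi_1N\rceil$ free users range over $[\alpha,\beta]$, and hold the remaining users at $x_1$.

Put $\lambda=\sigma/x_1$ and $\varphi(q)=\max_z\{V_0(z)-qz\}$. Give the first group the level $\zeta(\lambda x_0)$, and give each free user a maximizer of $V_0(z)-\lambda a_iz$. For users at $x_1$, we have $\hat V_0(z)-\lambda x_1z=0=\varphi(\sigma)$ on $[0,z^*]$. By (9), for large $N$ their levels can be chosen in this interval so that the constraint is tight. Hence, $R(a)\ge\lambda\rho N+\sum_i\varphi(\lambda a_i)$. By (2), every $z\in Z(a)$ satisfies

$$\ell(a,z)\ge\sum_i\big[\varphi(\lambda a_i)+\lambda a_iz_i-V_0(z_i)\big]-\delta.\tag{10}$$

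Every bracket is nonnegative. Let $z^\circ\in(0,z^*)$ maximize $\hat V_0-V_0$, and consider an exposed free user.

- If $z_i=z^\circ$, its bracket is at least $\delta$, since $\varphi(q)+qz\ge\hat V_0(z)$.
- If $a_i=\alpha$, then $\lambda a_i<\sigma$ and all maximizers are at least $z^*$. The bracket has a positive minimum on $[0,z^\circ]$.
- If $a_i=\beta$, then $\lambda a_i>\sigma$ and the only maximizer is zero. The bracket has a positive minimum on $[z^\circ,b]$.

Each exposed free user thus contributes at least a constant $c_1\in(0,\delta]$. Lemma 2, with unit weights on the free users, gives at least $\pi_1N/k-1$ exposed users. Inequality (10) proves the bound with $c_0=c_1\pi_1$. This argument applies to every $G$ in Lemma 2, so the claim for algorithms follows as in Theorem 3(i). ∎

In this model, $\mathrm{OPT}(a)$ is of order $N$ uniformly in $a$. Hence, when $\rho<\rho^*$, the worst-case ratio of achieved to optimal utility can tend to one *if and only if $k\to\infty$*. Capacity provisioning, proposed in [9] for the standard price algorithm, is therefore necessary here for every globally stable continuous algorithm to be asymptotically optimal.

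Theorem 5 applies directly to the downlink with $\theta=0$ and a common processing gain $n$, where $V_0=U$ and $\rho=nP/N$. Suppose instead that $\theta>0$, $n$ is proportional to $N$, and $U$ is Lipschitz. Then $V_i=U+O(1/N)$ on $[0,b]$, so the same conclusions hold with all losses changed by $O(1)$.

Finally, we consider the Shannon utility $\log(1+\gamma_i)$ used in [4], without a cap on $\gamma_i$. Let $\theta>0$, $n_i=n$, $N\ge2$, and $s_i=g_i/I_i\in[0,S]$. A rule now maps $s$ to powers $p\ge0$ with $\sum_ip_i\le P$, and

$$\gamma_i=\frac{ns_ip_i}{\theta s_i\sum_{j\ne i}p_j+1}.$$

*Theorem 6:* Giving all the power to a user with the largest $s_i$ is an $N$-valued rule with loss at most $3n/\theta$. Every $(N-1)$-valued rule has a state at which its sum rate is at most $3n/\theta+1$, while the optimum is at least $\log(1+nSP)$.

*Proof:* Call user $i$ *dominant* if $p_i>\frac23\sum_jp_j$. There is at most one such user. If $p\neq0$, every other user has $\gamma_i\le3np_i/(\theta\sum_jp_j)$. The rates of the non-dominant users therefore sum to at most $3n/\theta$. A dominant user has rate at most $\log(1+ns_ip_i)$, and the first claim follows.

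Now suppose that a rule has sum rate above $3n/\theta+1$ on all of $\Sigma=\{s:\max_is_i=S\}$. At each such state, there is a dominant user with $ns_ip_i>1$. In particular, $s_i>0$ and $p_i>1/(nS)$. Let $C_i$ be the closure of the set of states in $\Sigma$ at which $i$ is dominant.

Radial scaling identifies $\Sigma$ with a simplex and preserves zero coordinates. The KKM lemma [18] states that closed sets $C_1,\dots,C_N$ have a common point if each point $s$ of the simplex belongs to some $C_i$ with $s_i>0$. At a common point, there is for each $i$ a limit value with $p_i\ge\frac23\sum_jp_j$ and $p_i\ge1/(nS)$. These $N$ limit values are distinct, so the rule is not $(N-1)$-valued. ∎

## V. Numerical Results

We evaluate the bounds for $\theta=0$, $N=1000$, and the S-shaped utility $V_i(z)=z^2/(1+z^2)$ with a cap $b>1$. No simulation is involved. The envelope equals $z/2$ on $[0,1]$, and the largest gap is $\delta\approx0.06744$, attained at $z^\circ\approx0.2956$. For sufficiently small $\xi$ and $\epsilon$, the best worst-case loss lies between the following values.

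| $k$ | Lower bound (Theorem 2) | Upper bound (Theorem 1) |
|---|---|---|
| 1 | 67.3 | 67.5 |
| 2 | 33.6 | 33.8 |
| 10 | 6.61 | 6.81 |
| 100 | 0.54 | 0.75 |

For $k=1$, Lemma 2 gives a state at which all users are exposed. At this state, $z_i\le z^\circ$ and $z_i^+=z^\circ$ for every $i$. The rule obtains at most $80.4$, while (2) and (7) give $\mathrm{OPT}\ge147.7$. Hence, every continuous rule achieves less than 55% of the optimum at some state. In comparison, the discontinuous rounding used to prove (2) loses less than $0.07$ at every state.

## VI. Conclusion

We showed that the discontinuities in asymptotically optimal allocation for non-concave utilities cannot in general be removed. Over a wide range of channel states, $k$ limit values or $k$ stable equilibria lead to a best worst-case loss with leading term $D/k$, and a price-based construction attains it. For a common S-shaped utility, a loss of order $N/k$, up to an additive constant, persists on every interval of channel states below an explicit capacity threshold.

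The lower bounds concern the worst channel state, and such states may be rare under a given fading distribution. They do not apply to algorithms that keep time-sharing among allocations and are judged by their time-average utility.
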